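# The scale learner – a doubly robust super learner for right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Targeted estimators for right-censored data need estimates of the event and censoring hazards, and these are often obtained by super learning. In continuous time this practice lacks a justification. The remainder of the estimator is a Stieltjes integral of one error against the other, and the norms in which oracle inequalities are available for general survival learners do not control it. We introduce the scale learner, which accepts arbitrary learners, including step functions, and satisfies oracle inequalities simultaneously on a scale of norms between the uniform norm and total variation. Each hazard is learned without a model for the others. The resulting one-step estimator of a cause-specific treatment effect is doubly robust. For libraries of Cox, kernel and honest forest learners it is efficient under the usual condition that two rate exponents sum to more than 1/2. No smoothness in time is assumed. The error bound is minimax optimal, up to constants when the errors grow as powers along the scale and up to logarithms in general. The estimator can be efficient even when no choice of learners from the libraries gives a root-$n$ consistent one-step estimator.

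## 1 Introduction

Super learning uses held-out data to build one estimator from a library of candidates [van der Laan et al., 2007]. Its role in targeted learning rests on two facts. An oracle inequality shows that each nuisance parameter is estimated at the best rate in its library. The remainder of the targeted estimator is then bounded by a product of two such rates. Inference is therefore valid whenever the libraries contain good enough learners, and the analyst need not know which ones they are.

For right-censored data in continuous time, the two facts do not fit together. Let $\Lambda$ and $\Gamma$ be the cumulative hazards of the event and of censoring. Up to weights, the remainder is

$$\mathbb E\int_0^\tau(\hat\Gamma-\Gamma)(t-\mid X)\,(\hat\Lambda-\Lambda)(\mathrm dt\mid X).\tag{1}$$

The standard bound for (1) needs one of the errors to be small in total variation. A step function is never close in total variation to a nonzero continuous function, so this bound says nothing about Kaplan–Meier, Cox or forest learners [Ying, 2023]. Negligibility of (1) is therefore commonly imposed as an assumption [Westling et al., 2021, condition (B5); Luo et al., 2023].

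Munch and Gerds [2023] proposed the state learner for this setting. It accepts step functions, needs no fixed censoring model, and has an oracle inequality for the state occupation probabilities of the observed process. Their Section 9.2 leaves open what this means for the individual hazards, and notes that double robustness may be lacking. In Section 7 we show that the state learner can destroy root-$n$ consistency even when its libraries contain learners that would give an efficient estimator.

In this article we construct a super learner for which the whole argument holds. The error of a cumulative hazard at *scale* $k$ is the largest total error that it makes on $k$ disjoint time intervals. Let $\varepsilon_k$ and $\varepsilon_k'$ be the smallest errors at scale $k$ in the event and censoring libraries. The best learner may change with $k$. We show that the continuous-time counterpart of the product of two rates is

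$$\sum_{k=1,2,4,\dots}\frac{\varepsilon_k\varepsilon_k'}{k}.$$

A single procedure attains this bound without knowing the errors, and no estimator improves on it. Both statements hold up to logarithms, and up to constants when the errors grow as powers of $k$. Standard step-function learners have errors of order at most $r\sqrt k$, where $r$ is their usual rate. For them the sum is at most the product of the two rates times one logarithm.

Section 2 fixes the model and Section 3 defines the errors at each scale. The scale learner is constructed in Section 4, and its oracle inequalities are stated in Section 5. Section 6 contains the main theorem on targeted learning and the matching lower bound. Section 7 compares the method with discrete super learners. Earlier work and limitations are discussed in Section 8. The proofs are in Appendices A and B.

## 2 Notation and framework

Let $T>0$ be an event time with cause $D\in\{1,2\}$, and let $X=(A,W)$ consist of a binary treatment and baseline covariates. A censoring time is conditionally independent of $(T,D)$ given $X$. We observe $O=(\tilde T,\tilde D,X)\sim P$, where $\tilde T$ is the smaller of the two times, $\tilde D=D$ if the event is seen, and $\tilde D=0$ otherwise. Fix a horizon $\tau<\infty$ and put

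$$N_j(t)=\mathbb 1\{\tilde T\le t,\tilde D=j\},\qquad Y(t)=\mathbb 1\{\tilde T\ge t\}.$$

The conditional cause-specific cumulative hazards are $\Lambda_1$ and $\Lambda_2$, and $\Lambda_0=\Gamma$ is that of censoring. They are assumed continuous on $[0,\tau]$ but need not have densities. Thus

$$y(t\mid x):=\mathbb E[Y(t)\mid X=x]=\exp\Big\{-\sum_{j=0}^2\Lambda_j(t\mid x)\Big\},\qquad \mathbb E[N_j(\mathrm dt)\mid X=x]=y(t\mid x)\Lambda_j(\mathrm dt\mid x).\tag{2}$$

Write $p(w)=P(A=1\mid W=w)$. We assume positivity: $y(\tau\mid x)\ge c$ and $c\le p(w)\le1-c$ for some $c>0$. Fix $\kappa\ge\log(1/c)$, so that $\Lambda_j\le\kappa$.

Let $\mathcal V$ be the space of right-continuous functions of bounded variation on $[0,\tau]$ that vanish at $0$. We identify $f\in\mathcal V$ with a signed measure on $(0,\tau]$ and write $\mathrm{TV}(f)$ for its total variation. A *learner* is a measurable map from data sets to functions $f(t\mid x)$ such that each $f(\cdot\mid x)$ is a nondecreasing element of $\mathcal V$ bounded by $\kappa$. Any cumulative hazard estimator becomes a learner when truncated at $\kappa$.

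There is a finite library $\mathcal A_j$ of learners for each $j\in\{0,1,2\}$. The data are $3n$ independent observations, divided into folds $\mathcal D^1,\mathcal D^2,\mathcal D^3$ of size $n$. Let $\mathbb K=\{1,2,4,\dots\}$, and let $K$ be its smallest element with $K\ge n$. Sums and maxima over $k$ run over $\mathbb K$. The letter $C$ denotes constants that depend only on $c$, $\kappa$ and any displayed subscripts.

## 3 The error of a learner at all scales

For $f\in\mathcal V$ and an integer $k\ge1$, the *modulus of variation* [Chanturiya, 1974] is

$$\nu_k(f)=\sup\Big\{\sum_{i=1}^k|f(I_i)|:\ I_1,\dots,I_k\text{ disjoint intervals in }(0,\tau]\Big\}.$$

Empty intervals are allowed, and restricting to intervals $(s,t]$ does not change the supremum. The norm $\nu_1$ is equivalent to the uniform norm, and $\nu_k$ increases to the total variation. These norms control the integral in (1).

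**Lemma 3.1.** *For $f,g\in\mathcal V$,*

$$\Big|\int_0^\tau g(t-)f(\mathrm dt)\Big|\le\sum_{k}\frac{\nu_k(f)\,\nu_k(g)}{k}.$$

*Proof.* See Appendix A. □

For a data-dependent function $f(t\mid x)$ let $\|f\|_k=\{\mathbb E\,\nu_k(f(\cdot\mid X))^2\}^{1/2}$. The expectation is over the data and an independent $X$. The *oracle profile* of the library $\mathcal A_j$ is

$$\varepsilon_{j,k}=\min_{a\in\mathcal A_j}\|a(\mathcal D^1)-\Lambda_j\|_k+\sqrt{\frac{\log(2|\mathcal A_j|)}{n}}.\tag{3}$$

A positive sequence is called a *profile* if it is nondecreasing in $k$ and becomes nonincreasing after division by $k$. By Lemma A.1, the sequence (3) is a profile.

Step functions do not converge in total variation, but the common ones lose at most a factor $\sqrt k$ at scale $k$. Below, $i$ indexes the observations in $\mathcal D^1$, and both estimators are truncated at $\kappa$.

**Proposition 3.2.** *(i) Let $w_i(x)\ge0$ be weights that sum to one and depend on $\mathcal D^1$ only through its covariates. They may also depend on independent auxiliary data. The weighted Nelson–Aalen estimator*

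$$f(t\mid x)=\int_0^t\frac{\sum_iw_i(x)N_{ij}(\mathrm ds)}{\sum_iw_i(x)Y_i(s)}$$

*satisfies*

$$\|f-\Lambda_j\|_k^2\le Ck\,\mathbb E\sum_iw_i(X)^2+C\,\mathbb E\Big[\sum_iw_i(X)\,\nu_k\big(\Lambda_j(\cdot\mid X_i)-\Lambda_j(\cdot\mid X)\big)\Big]^2.$$

*(ii) Suppose $\Lambda_j(t\mid x)=\mu(x)B(t)$. Let $\hat\mu$ be any estimator of $\mu$ based on $\mathcal D^1$, and suppose both take values in $[c,1/c]$. The Breslow estimator*

$$f(t\mid x)=\hat\mu(x)\int_0^t\frac{\sum_iN_{ij}(\mathrm ds)}{\sum_i\hat\mu(X_i)Y_i(s)}$$

*satisfies*

$$\|f-\Lambda_j\|_k^2\le\frac{Ck}n+C\,\mathbb E\Big[(\hat\mu-\mu)(X)^2+\frac1n\sum_i(\hat\mu-\mu)(X_i)^2\Big].$$

*Proof.* See Appendix A. □

Part (i) covers stratification, kernels, nearest neighbours, and forests whose trees are grown on a separate sample. If $x\mapsto\Lambda_j(\cdot\mid x)$ is Hölder continuous in total variation, its two terms are $k$ times the familiar variance bound and the familiar squared bias bound. Part (ii) covers Cox models with any estimator of the relative risk.

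## 4 The scale learner

Fix $j$ and write $f_a=a(\mathcal D^1)$ for $a\in\mathcal A_j$. The scale learner first selects one learner at each scale and then merges the selected learners. In this section $\mathbb P_n$ is the empirical measure of $\mathcal D^2$.

**Selection.** A *$k$-witness* of $f\in\mathcal V$ is a function $h=\sum_{i=1}^k\sigma_i\mathbb 1_{J_i}$, with signs $\sigma_i$ and disjoint intervals $J_i$, such that

$$\int_0^th\,\mathrm df\ge0\quad\text{for all }t\le\tau,\qquad\int_0^\tau h\,\mathrm df\ge\tfrac12\nu_k(f).\tag{4}$$

Witnesses exist by Lemma A.2. The first condition means that ending follow-up early cannot reverse the sign of the evidence. This is why no censoring model is needed.

For $a,b\in\mathcal A_j$, let $v_{ab}(x)=\nu_k((f_a-f_b)(\cdot\mid x))$. Let $h_{ab}(\cdot,x)$ be a $k$-witness of this difference, with $h_{ba}=-h_{ab}$. Define the weighted martingale residual

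$$Z_{ab}(O)=v_{ab}(X)\int_0^\tau h_{ab}(t,X)\,\{Y(t)f_a(\mathrm dt\mid X)-N_j(\mathrm dt)\}.$$

With $0/0=0$, put

$$s_k(a)=\max_{b\in\mathcal A_j}\frac{\mathbb P_nZ_{ab}}{(\mathbb P_nv_{ab}^2)^{1/2}},\qquad\hat a_k=\operatorname*{argmin}_{a\in\mathcal A_j}s_k(a),\qquad L_k=f_{\hat a_k}.$$

**Merging.** For nonzero $f\in\mathcal V$, set $t_0=0$ and

$$t_i=\inf\{t\in(t_{i-1},\tau]:|f(t)-f(t_{i-1})|>2\nu_k(f)/k\},$$

with $\inf\emptyset=\infty$. The *skeleton* $U_kf$ is the step function equal to $f(t_i)$ on $[t_i,t_{i+1})$, and $U_k0=0$. For each $x$ separately, define

$$G=L_K-\sum_{k<K}U_k(L_{2k}-L_k),\qquad\hat\Lambda_j(t\mid x)=\kappa\wedge\sup_{s\le t}G(s\mid x).\tag{5}$$

The function $\hat\Lambda_j$ is the *scale learner*. In passing from scale $k$ to scale $2k$, it keeps the fine part of the change $L_{2k}-L_k$ and discards the coarse part. The last step in (5) makes the result nondecreasing and bounded by $\kappa$.

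## 5 Theoretical results for the scale learner

The first result concerns one scale.

**Proposition 5.1.** *For every $k$, we have $\|L_k-\Lambda_j\|_k\le C\varepsilon_{j,k}$.*

*Proof.* See Appendix A. □

The merged estimator inherits these guarantees at all scales at once.

**Theorem 5.2.** *For all $n$, all $j\in\{0,1,2\}$ and all $m\in\mathbb K$ with $m\le K$,*

$$\|\hat\Lambda_j-\Lambda_j\|_m\le C\sum_{k\le K}\min(1,m/k)\,\varepsilon_{j,k}\le C\log(2n)\,\varepsilon_{j,m}.$$

*If $\varepsilon_{j,k}\le rk^\alpha$ for all $k$ and some $\alpha\in(0,1)$, then $\|\hat\Lambda_j-\Lambda_j\|_m\le C_\alpha rm^\alpha$.*

*Proof.* See Appendix A. □

The bound for $\Lambda_j$ involves only the library $\mathcal A_j$. In particular, a poor censoring library does not affect the estimated event hazards.

## 6 Targeted learning

### 6.1 Cause-specific average treatment effect

Given $\hat\Lambda_1$ and $\hat\Lambda_2$, the predicted risk of cause 1 by time $\tau$, for a subject who is event-free at time $t$, is

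$$\hat V(t\mid x)=\int_{(t,\tau]}\prod_{u\in(t,s)}\big\{1-(\hat\Lambda_1+\hat\Lambda_2)(\mathrm du\mid x)\big\}\,\hat\Lambda_1(\mathrm ds\mid x).$$

Here $\prod$ is the product integral. Let $V$ be the same expression at the true hazards. The target is

$$\theta=\mathbb E[V(0\mid1,W)-V(0\mid0,W)].$$

Under the usual causal assumptions, this is the effect of treatment on the absolute risk of cause 1.

Let $\hat p$ be any estimator of $p$ based on $\mathcal D^1\cup\mathcal D^2$ with values in $[c,1-c]$, for example an ordinary super learner. Put $e_p=\{\mathbb E(\hat p-p)(W)^2\}^{1/2}$, $\hat p_1=\hat p$ and $\hat p_0=1-\hat p$. With $\hat H_j=\mathbb 1\{j=1\}-\hat V$, define for $l\in\{0,1\}$

$$\hat\phi_l(O)=\hat V(0\mid l,W)+\frac{\mathbb 1\{A=l\}}{\hat p_l(W)}\sum_{j=1}^2\int_0^\tau e^{\hat\Lambda_0(t-\mid X)}\hat H_j(t\mid X)\{N_j(\mathrm dt)-Y(t)\hat\Lambda_j(\mathrm dt\mid X)\}.$$

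Let $\hat\phi=\hat\phi_1-\hat\phi_0$, and let $\phi$ be the same function at the true parameters. Then $\psi=\phi-\theta$ is the efficient influence function [Rytgaard and van der Laan, 2022].

The one-step estimator is the mean of $\hat\phi$ over $\mathcal D^3$, with the three hazards estimated by scale learners. Let $\hat\theta$ be its average over the three cyclic rotations of the folds. We measure its distance from an efficient estimator by

$$\Delta_n=\mathbb E\,\big|\hat\theta-\theta-\mathbb P_{3n}\psi\big|,$$

where $\mathbb P_{3n}$ is the empirical measure of all the data. For two profiles $\varepsilon$ and $\varepsilon'$ define

$$R(\varepsilon,\varepsilon')=\sum_k\frac{(1\wedge\varepsilon_k)(1\wedge\varepsilon'_k)}k,\qquad R_{\max}(\varepsilon,\varepsilon')=\max_k\frac{(1\wedge\varepsilon_k)(1\wedge\varepsilon'_k)}k.$$

The terms with $k>K$ sum to at most $1/n$. Hence $R\le C\log(2n)R_{\max}$ whenever $\varepsilon_1,\varepsilon_1'\ge n^{-1/2}/2$.

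For the power profiles $\varepsilon_k=rk^\alpha$ and $\varepsilon'_k=r'k^\beta$ with $\alpha,\beta\in(0,1)$, we write $R=R_{\alpha,\beta}(r,r')$. Suppose $r,r'\le1$ and put $k_*=\min(r^{-1/\alpha},r'^{-1/\beta})$. The terms beyond $k_*$ decrease geometrically, so

$$R_{\alpha,\beta}(r,r')\asymp rr'\sum_{k\le k_*}k^{\alpha+\beta-1}\asymp\begin{cases}rr',&\alpha+\beta<1,\\ rr'(1+\log k_*),&\alpha+\beta=1,\\ rr'\,k_*^{\alpha+\beta-1},&\alpha+\beta>1,\end{cases}\tag{6}$$

with constants depending on $\alpha$ and $\beta$. The following is our main result.

**Theorem 6.1.** *Let $\varepsilon_k=\varepsilon_{1,k}+\varepsilon_{2,k}$ and $\varepsilon'_k=\varepsilon_{0,k}$. For every $n$, every $P$ as in Section 2 and all libraries, the following hold.*

*(i) $\Delta_n\le C\log^2(2n)\,\{R(\varepsilon,\varepsilon')+\varepsilon_1e_p\}$.*

*(ii) If $\varepsilon_k\le rk^\alpha$ and $\varepsilon'_k\le r'k^\beta$ for all $k$, where $\alpha,\beta\in(0,1)$, then*

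$$\Delta_n\le C_{\alpha,\beta}\{R_{\alpha,\beta}(r,r')+re_p\}.$$

*Proof.* See Appendix B. □

The estimator does not use $r$, $r'$, $\alpha$ or $\beta$.

Say that $\mathcal A_j$ has *rate* $r_n$ if it contains a learner with $\|a(\mathcal D^1)-\Lambda_j\|_k\le r_n\sqrt k$ for all $k$. Proposition 3.2 supplies such rates. Say that $\mathcal A_j$ is *consistent* if $\min_a\|a(\mathcal D^1)-\Lambda_j\|_1\to0$.

**Corollary 6.2.** *Let $P$ be fixed, and let the library sizes grow at most polynomially in $n$.*

*(i) The estimator $\hat\theta$ is consistent if $\mathcal A_1$ and $\mathcal A_2$ are consistent, or if $\mathcal A_0$ is consistent and $e_p\to0$.*

*(ii) Suppose $\mathcal A_1$ and $\mathcal A_2$ have rate $O(n^{-\gamma})$, $\mathcal A_0$ has rate $O(n^{-\gamma'})$, and $e_p=O(n^{-\gamma'})$, where $\gamma,\gamma'\in(0,1/2]$. If $\gamma+\gamma'>1/2$, then*

$$\sqrt{3n}\,(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,P\psi^2).$$

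*(iii) Suppose the libraries are consistent and of bounded size, and $e_p\to0$. The same limit holds if $\mathcal A_1$ and $\mathcal A_2$ have rate $O(n^{-1/2})$, or if $\mathcal A_0$ has this rate and $e_p=O(n^{-1/2})$.*

*In (ii) and (iii), the cross-fitted empirical variance of $\hat\phi$ is consistent for $P\psi^2$.*

*Proof.* See Appendix B. □

For example, suppose the event libraries contain correct Cox models fitted at the parametric rate. Then consistency of the censoring library and of $\hat p$, at any rate, is enough for efficient inference.

### 6.2 Optimality

We use the structure-agnostic formulation of Balakrishnan et al. [2023]: the fitted learners are given, and only bounds on their errors are known. Let $\tau=1$, $c\le e^{-2}$ and $\iota(t)=t$. For profiles $\varepsilon,\varepsilon'$, let $\mathcal P(\varepsilon,\varepsilon')$ consist of the distributions in Section 2 with $W$ uniform on $[0,1]$, $p=1/2$, $\Lambda_2=0$, and

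$$\|\Lambda_1-\iota\|_k\le\varepsilon_k,\qquad\|\Lambda_0-\iota\|_k\le\varepsilon'_k\qquad\text{for all }k\in\mathbb K.$$

**Theorem 6.3.** *There is an absolute constant $c_0>0$ such that, for all profiles with $\varepsilon_1,\varepsilon'_1\ge n^{-1/2}$,*

$$\inf_{\tilde\theta}\sup_{P\in\mathcal P(\varepsilon,\varepsilon')}\mathbb E_P|\tilde\theta-\theta(P)|\ge c_0\{n^{-1/2}+R_{\max}(\varepsilon,\varepsilon')\}.$$

*The infimum is over all estimators based on $3n$ observations. For power profiles with $r,r'\in[n^{-1/2},1]$, the term $R_{\max}$ can be replaced by $R_{\alpha,\beta}(r,r')$, with $c_0$ depending on $\alpha$ and $\beta$.*

*Proof.* See Appendix B. □

Take $\hat p=1/2$ and any libraries of bounded size with $\iota\in\mathcal A_0\cap\mathcal A_1$ and $0\in\mathcal A_2$. Theorem 6.1 then matches this lower bound up to a constant for all power profiles, and up to $\log^3(2n)$ for all profiles. In particular, for $\alpha=\beta=1/2$ the minimax rate is

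$$n^{-1/2}+rr'\Big(1+\log\frac1{\max(r,r')}\Big).$$

The logarithm in this rate cannot be removed.

## 7 Comparison with discrete super learners

Let $\tau=1$, $\Lambda_0=\Lambda_1=\iota$, $\Lambda_2=0$, $\mathcal A_2=\{0\}$ and $\hat p=p=1/2$. With $\omega=2\pi\lceil n^{2/5}\rceil$, put

$$\xi(t)=rt,\qquad\zeta(t)=\frac{\sin\omega t}\omega,\qquad\chi(t)=\frac{\cos\omega t-1}\omega.$$

The learners below ignore the data. They return the stated function for treated subjects and $\iota$ for untreated subjects.

**Proposition 7.1.** *Let $\mathcal A_1=\{\iota+\xi,\iota+\zeta\}$.*

*(i) Let $r=n^{-1/3}$ and $\mathcal A_0=\{\iota+\xi,\iota+\chi\}$. The pair $(\iota+\xi,\iota+\xi)$ gives an efficient one-step estimator. With probability tending to one, the state learner selects $(\iota+\zeta,\iota+\chi)$, whose one-step estimator has bias of exact order $n^{-2/5}$.*

*(ii) Let $r=n^{-1/5}$ and $\mathcal A_0=\{\iota+\xi+\chi\}$. Every choice of learners gives a one-step estimator with negative bias of exact order $n^{-2/5}$.*

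*In both cases the estimator based on the scale learner has $\Delta_n=o(n^{-1/2})$.*

*Proof.* See Appendix B. □

In (i), the selected learners converge uniformly at rate $n^{-2/5}$, well beyond $n^{-1/4}$. Case (ii) shows that no change of loss function would let a discrete super learner satisfy Theorem 6.1.

## 8 Discussion

### 8.1 Existing work

The closest work is that of Munch and Gerds [2023], from whom we take the setting, the target and the use of one library per hazard. Westling et al. [2021] alternate between event and censoring super learners and assume a rate for the cross-integral. Pittarello et al. [2026] avoid a censoring model by using a Poisson loss for hazards on a common time partition. We know of no earlier result that derives a bound on (1) from an oracle inequality for arbitrary survival learners.

Several ingredients are classical.

- Lemma 3.1 is the point-removal argument of Young [1936]. Variation norms have been used for product integrals and functionals of empirical distributions by Dudley and Norvaiša [1999] and Overgaard et al. [2017].
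- The martingale bound behind Proposition 3.2 is a stopping-time argument of the kind used by Pisier and Xu [1988].
- The selection step is a minimum distance method in the tradition of Yatracos [1985], Devroye and Lugosi [2001] and Goldenshluger [2009]. In density estimation, $\nu_k$ is essentially the $\mathcal A_k$ distance. Condition (4) is what adapts the method to unknown censoring.
- The merging step is modelled on the equivalence of the $K$- and $J$-methods of real interpolation [Bergh and Löfström, 1976].
- The lower bound uses mixtures over covariate cells, as in Robins et al. [2009] and Balakrishnan et al. [2023].

### 8.2 The performance measure

Some information beyond the uniform norm is indispensable. Uniform errors $r,r'\le1$ alone give the profiles $rk$ and $r'k$, for which $R_{\max}\asymp\min(r,r')$. A total variation error $r$ and a uniform error $r'$ give $R_{\max}\le2rr'$, so Theorem 6.1 also contains the standard bound up to logarithms.

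Our oracle inequalities do not have leading constant one, and the constants deteriorate as positivity weakens. For profiles that are not powers, a logarithmic gap remains between the upper and lower bounds. Time-dependent covariates are not covered.

### 8.3 Implementation

Each learner is fitted once per rotation. Library $\mathcal A_j$ requires $O(|\mathcal A_j|^2\log n)$ comparisons on the validation fold. For a step function with $J$ jumps, $\nu_k$ and a witness can be found by dynamic programming in $O(kJ)$ operations. No time grid or bandwidth has to be chosen. We have not studied the method numerically.

## A Theoretical guarantees for the scale learner

**Lemma A.1.** *Let $f\in\mathcal V$.*

*(i) $\|f\|_\infty\le\nu_1(f)\le\nu_k(f)\le\min\{\mathrm{TV}(f),2k\|f\|_\infty\}$. Moreover, $\nu_k(f)$ is nondecreasing and $\nu_k(f)/k$ is nonincreasing in the integer $k$.*

*(ii) If $g$ has bounded variation on $[0,\tau]$, then $\nu_k(\int_0^\cdot g\,\mathrm df)\le\{|g(\tau)|+\mathrm{TV}(g)\}\,\nu_k(f)$.*

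*(iii) $\mathrm{TV}(U_kf)\le\nu_k(f)$ and $\|f-U_kf\|_\infty\le2\nu_k(f)/k$.*

*Proof.* (i) Only the last claim needs an argument. Dropping the smallest of $k+1$ increments shows that $\nu_k\ge\frac k{k+1}\nu_{k+1}$.

(ii) If $g$ is the indicator of an interval, then $\nu_k(\int_0^\cdot g\,\mathrm df)\le\nu_k(f)$ by definition. In general, write $g=g(\tau)+g_1-g_2$, where the $g_i$ are nonincreasing, vanish at $\tau$, and satisfy $g_1(0)+g_2(0)=\mathrm{TV}(g)$. Then $g_i=\int_0^{g_i(0)}\mathbb 1\{g_i>s\}\,\mathrm ds$, and each level set is an interval. The triangle inequality gives the claim.

(iii) Let $f\ne0$. By right-continuity, $|f(t_i)-f(t_{i-1})|\ge2\nu_k(f)/k$ for each finite $t_i$ with $i\ge1$. If there were $k$ such times, we would get $\nu_k(f)\ge2\nu_k(f)$. So there are fewer than $k$, and the sum of these increments is at most $\nu_k(f)$. The uniform bound holds by construction. □

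*Proof of Lemma 3.1.* For a partition $0=t_0<\dots<t_{m+1}=\tau$, consider the sum $\sum_ig(t_{i-1})\Delta_if$, where $\Delta_if=f(t_i)-f(t_{i-1})$. Deleting the interior point $t_i$ changes it by $\Delta_ig\,\Delta_{i+1}f$. By Cauchy–Schwarz,

$$\sum_{i=1}^m|\Delta_ig\,\Delta_{i+1}f|^{1/2}\le\{\nu_m(g)\nu_m(f)\}^{1/2}.$$

So some deletion changes the sum by at most $\nu_m(f)\nu_m(g)/m^2$. When all interior points have been deleted, the sum is $g(0)f(\tau)=0$. Every such sum is therefore bounded in absolute value by $\sum_{m=1}^\infty\nu_m(f)\nu_m(g)/m^2$.

By Lemma A.1(i), the terms with $k\le m<2k$ add up to at most $\nu_k(f)\nu_k(g)/k$. As the mesh tends to zero, the sums converge to the integral by dominated convergence. □

**Lemma A.2.** *Every $f\in\mathcal V$ has a $k$-witness.*

*Proof.* Choose disjoint intervals $(s_i,t_i]$ and signs $\sigma_i$ with $\sum_i\sigma_i\{f(t_i)-f(s_i)\}\ge\nu_k(f)/2$. The infimum $m_i$ of $\sigma_if$ over $[s_i,t_i]$ equals $\sigma_if(u)$ for some $u\in[s_i,t_i]$, or $\sigma_if(u-)$ for some $u\in(s_i,t_i]$. Take $J_i=(u,t_i]$ in the first case and $J_i=[u,t_i]$ in the second.

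If $J_i\cap(0,t]$ is nonempty, its measure under $\sigma_if$ is $\sigma_if(t\wedge t_i)-m_i\ge0$. Also $\sigma_if(J_i)=\sigma_if(t_i)-m_i\ge\sigma_i\{f(t_i)-f(s_i)\}$. Summing over $i$ gives (4). □

The witness can be chosen measurably in $f$. Take the first suitable tuple in an enumeration of those with endpoints in $\tau\mathbb Q$, and the first suitable $u$.

**Lemma A.3.** *Let $\Lambda\in\mathcal V$ be nondecreasing with $\Lambda(\tau)\le\kappa$. For $g\in\mathcal V$ put $g^\uparrow(t)=\sup_{s\le t}g(s)$. Then $\nu_k(g^\uparrow-\Lambda)\le7\nu_k(g-\Lambda)$. If $g$ is nondecreasing, then $\nu_k(g\wedge\kappa-\Lambda)\le2\nu_k(g-\Lambda)$.*

*Proof.* Put $\nu=\nu_k(g-\Lambda)$, $u=U_k(g-\Lambda)$ and $h=\Lambda+u$. Then

$$g^\uparrow-\Lambda=(g^\uparrow-h^\uparrow)+(h^\uparrow-h)+u.$$

We have $\|g^\uparrow-h^\uparrow\|_\infty\le\|g-h\|_\infty\le2\nu/k$, so the first term contributes at most $4\nu$. The third contributes at most $\nu$.

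The second term, $d(t)=\sup_{s\le t}\{h(s)-h(t)\}$, is nonnegative and starts at zero. Because $\Lambda$ is nondecreasing, $d(t')-d(t)$ is at most the variation of $u$ on $(t,t']$ for $t<t'$. The positive variation of $d$ is thus at most $\nu$, and its negative variation is no larger. So $\mathrm{TV}(d)\le2\nu$.

For the last claim, $g-g\wedge\kappa$ is nondecreasing with total mass $(g(\tau)-\kappa)_+\le|g(\tau)-\Lambda(\tau)|$. □

*Proof of Proposition 3.2.* We first show that a martingale $M$ with paths in $\mathcal V$, whose quadratic variation is bounded by a constant $\sigma^2>0$, satisfies

$$\mathbb E\,\nu_k(M)^2\le Ck\sigma^2.\tag{7}$$

Put $\eta=\sigma/\sqrt k$. Define stopping times $t_i$ as for the skeleton, but with threshold $\eta$. Let $Q=\sum_i\{M(t_i\wedge\tau)-M(t_{i-1}\wedge\tau)\}^2$. The resulting step function is uniformly within $\eta$ of $M$. Its jumps have size at least $\eta$, so its variation is at most $Q/\eta$. Hence $\nu_k(M)\le2k\eta+Q/\eta$.

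By the Burkholder–Davis–Gundy inequalities, the terminal fourth moment of a martingale starting at zero is comparable to the second moment of its quadratic variation. Applying this to the sampled martingale and to $M$ gives $\mathbb EQ^2\le C\,\mathbb EM(\tau)^4\le C\sigma^4$. This proves (7).

(i) Condition on the covariates, the weights and $X=x$. Let $\Omega=\{\sum_iw_iY_i(\tau)\ge c/2\}$. Chebyshev's inequality gives $P(\Omega^c)\le c^{-2}\sum_iw_i^2$, and on $\Omega^c$ the error in $\nu_k$ is at most $2\kappa$.

Put $\bar Y=(c/2)\vee\sum_iw_iY_i$. On $\Omega$, the error of the untruncated estimator is

$$\sum_i\int_0^\cdot\frac{w_i}{\bar Y}\{\mathrm dN_{ij}-Y_i\,\mathrm d\Lambda_j(\cdot\mid X_i)\}+\sum_iw_i\int_0^\cdot\frac{Y_i}{\bar Y}\,\mathrm d\{\Lambda_j(\cdot\mid X_i)-\Lambda_j(\cdot\mid x)\}.$$

The first sum is a martingale. There are almost surely no tied jumps, so its quadratic variation is at most $4c^{-2}\sum_iw_i^2$, and (7) applies. Lemma A.1(ii) bounds the second sum, because $Y_i/\bar Y$ increases to at most $2/c$ and then drops to zero. Truncation at most doubles the error, by Lemma A.3.

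(ii) Take $w_i=1/n$ in the definition of $\Omega$. On $\Omega$, both $n^{-1}\sum_i\hat\mu(X_i)Y_i$ and $n^{-1}\sum_i\mu(X_i)Y_i$ are at least $c^2/2$. Replacing $\hat\mu$ by $\mu$ therefore changes the untruncated estimator, in total variation, by at most

$$C\Big\{|\hat\mu-\mu|(x)+n^{-1}\sum_i|\hat\mu-\mu|(X_i)\Big\}.$$

After the replacement, the error on $\Omega$ equals the martingale

$$\mu(x)\int_0^\cdot\frac{\sum_i\{\mathrm dN_{ij}-Y_i\,\mu(X_i)\,\mathrm dB\}}{(nc^2/2)\vee\sum_i\mu(X_i)Y_i},$$

whose quadratic variation is at most $C/n$. Conclude as in (i). □

*Proof of Proposition 5.1.* Let $a^*$ attain the minimum in (3). Condition on $\mathcal D^1$, and write $d(x)=\nu_k((f_{a^*}-\Lambda_j)(\cdot\mid x))$ and $s=s_k(a^*)\ge0$. By (4), for all $a,b$,

$$Z_{ab}+Z_{ba}=v_{ab}\int_0^{\tilde T\wedge\tau}h_{ab}\,\mathrm d(f_a-f_b)\ge\tfrac12Y(\tau)v_{ab}^2.$$

Since $s_k(\hat a_k)\le s$, the function $v=v_{a^*\hat a_k}$ satisfies

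$$\mathbb P_n[Y(\tau)v^2]\le4s\,(\mathbb P_nv^2)^{1/2}.\tag{8}$$

We next bound $s$. By (2), Lemma A.1(ii) and the identity $y(\tau)+\mathrm{TV}(y)=1$,

$$|\mathbb E[Z_{a^*b}\mid X]|=v_{a^*b}\Big|\int_0^\tau h_{a^*b}\,y\,\mathrm d(f_{a^*}-\Lambda_j)\Big|\le v_{a^*b}(X)\,d(X).$$

Moreover, $|Z_{a^*b}|\le(\kappa+1)v_{a^*b}$. Fix $z>0$ and put $\ell=(z+\log|\mathcal A_j|)/n$. Apply Hoeffding's inequality given the covariates in $\mathcal D^2$, take a union bound over $b$, and use Cauchy–Schwarz for the conditional means. With probability at least $1-e^{-z}$,

$$s\le(\mathbb P_nd^2)^{1/2}+(\kappa+1)\sqrt{2\ell}.\tag{9}$$

We also have $0\le v_{a^*b}^2\le4\kappa^2$ and $P[Y(\tau)v_{a^*b}^2]\ge c\,Pv_{a^*b}^2$. By Bernstein's inequality, with probability at least $1-2e^{-z}$ and for all $b$,

$$\mathbb P_n[Y(\tau)v_{a^*b}^2]\ge\tfrac c2Pv_{a^*b}^2-C\ell,\qquad\mathbb P_nv_{a^*b}^2\le2Pv_{a^*b}^2+C\ell.$$

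Inserting these bounds into (8) and solving the quadratic inequality gives $Pv^2\le C(s^2+\ell)$. By (9), $Pv^2\le C(\mathbb P_nd^2+\ell)$ with probability at least $1-3e^{-z}$. Integrating the tail bound and averaging over $\mathcal D^1$ gives $\|L_k-f_{a^*}\|_k\le C\varepsilon_{j,k}$. The triangle inequality completes the proof. □

*Proof of Theorem 5.2.* Fix $x$. Put $d_k=\nu_k(L_k-\Lambda_j)$ and $z_k=L_{2k}-L_k$, so that $\nu_k(z_k)\le d_k+d_{2k}$. Telescoping in (5) gives

$$G-L_m=\sum_{m\le k<K}(z_k-U_kz_k)-\sum_{k<m}U_kz_k.$$

By Lemma A.1, $\nu_m(z_k-U_kz_k)\le4(m/k)\nu_k(z_k)$ and $\nu_m(U_kz_k)\le\nu_k(z_k)$. Therefore

$$\nu_m(G-\Lambda_j)\le d_m+4\sum_{k<K}\min(1,m/k)(d_k+d_{2k})\le13\sum_{k\le K}\min(1,m/k)\,d_k.$$

Lemma A.3 gives $\nu_m(\hat\Lambda_j-\Lambda_j)\le14\,\nu_m(G-\Lambda_j)$. Minkowski's inequality and Proposition 5.1 now prove the first inequality.

Since $\varepsilon_{j,\cdot}$ is a profile, each of the $1+\log_2K$ terms $\min(1,m/k)\varepsilon_{j,k}$ is at most $\varepsilon_{j,m}$. This proves the second inequality. The last claim follows from

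$$\sum_{k\le m}k^\alpha+m\sum_{k>m}k^{\alpha-1}\le C_\alpha m^\alpha.\qquad\square$$

## B The scale learner with targeted learning

*Proof of Theorem 6.1.* It suffices to treat one rotation. If $\mathbb P_n$ now denotes the empirical measure of $\mathcal D^3$, then

$$\mathbb P_n\hat\phi-\theta-\mathbb P_n\psi=(P\hat\phi-\theta)+(\mathbb P_n-P)(\hat\phi-\phi).\tag{10}$$

Put $D_j=\hat\Lambda_j-\Lambda_j$, $B_k=\|D_1\|_k+\|D_2\|_k$ and $B'_k=\|D_0\|_k$.

*The bias.* Condition on $\mathcal D^1\cup\mathcal D^2$, and fix $x=(l,w)$, which we suppress. The backward equation for the product integral [Gill and Johansen, 1990] gives

$$\hat V(\mathrm dt)=-\sum_{j=1}^2\hat H_j(t)\hat\Lambda_j(\mathrm dt),\qquad\hat V(\tau)=0,$$

and likewise for $V$. The product integral is at most $e^{2\kappa}$ in absolute value, even if some jumps exceed one. Hence $\|\hat V\|_\infty+\mathrm{TV}(\hat V)\le C$.

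Let $S=e^{-\Lambda_1-\Lambda_2}$ and $\rho=S(\hat V-V)$. As $S$ is continuous, the product rule gives

$$\rho(\mathrm dt)=-S(t)\sum_{j=1}^2\hat H_j(t)D_j(\mathrm dt),\qquad\rho(\tau)=0.$$

By Lemma A.1(ii) and $S\ge c$,

$$\nu_k(\rho-\rho(0))\le C\{\nu_k(D_1)+\nu_k(D_2)\},\qquad\|\hat V-V\|_\infty\le C\{\nu_1(D_1)+\nu_1(D_2)\}.\tag{11}$$

By (2), the sum of integrals in $\hat\phi_l$ has conditional mean $\int e^{D_0(t-)}\rho(\mathrm dt)$ given $X=x$. Since $\int\mathrm d\rho=-\rho(0)$,

$$\mathbb E[\hat\phi_l\mid W=w]-V(0\mid l,w)=\Big(1-\frac{p_l}{\hat p_l}\Big)\rho(0)+\frac{p_l}{\hat p_l}\int_0^\tau\{e^{D_0(t-)}-1\}\rho(\mathrm dt).\tag{12}$$

We have $\nu_k(e^{D_0}-1)\le e^\kappa\nu_k(D_0)$. Also, $\mathbb E\,g(l,W)\le c^{-1}\mathbb E\,g(X)$ for every $g\ge0$. Lemma 3.1, (11) and Cauchy–Schwarz therefore give

$$\mathbb E|P\hat\phi-\theta|\le Ce_pB_1+C\sum_k\frac{B_kB'_k}k.$$

Since $B_k,B'_k\le4\kappa$, the terms with $k>K$ sum to at most $C/n$.

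*The empirical term.* By (11), the integrands $e^{\hat\Lambda_0(t-)}\hat H_j(t)$ are uniformly within $C\sum_{i=0}^2\nu_1(D_i)$ of their true values. The integrators $\mathrm dN_j-Y\mathrm d\hat\Lambda_j$ have variation at most $1+\kappa$. Once the integrands have been replaced by the true ones, replacing $\hat\Lambda_j$ by $\Lambda_j$ costs at most $C\nu_1(D_j)$, by Lemma A.1(ii). Consequently

$$\{\mathbb E(\hat\phi-\phi)^2\}^{1/2}\le C(e_p+B_1+B'_1).\tag{13}$$

As $\mathcal D^3$ is independent of $\hat\phi$, the last term in (10) has expected absolute value at most $n^{-1/2}$ times this bound. Altogether,

$$\Delta_n\le C\Big\{\sum_{k\le K}\frac{B_kB'_k}k+e_pB_1+\frac{e_p+B_1+B'_1}{\sqrt n}+\frac1n\Big\}.$$

For (i), Theorem 5.2 gives $B_k\le C\log(2n)(1\wedge\varepsilon_k)$ when $k\le K$. For (ii), it gives $B_k\le C_\alpha(1\wedge rk^\alpha)$. The same bounds hold for $B'_k$ with the primed quantities and $\beta$. The last two terms in braces are absorbed because $\varepsilon_1$ and $\varepsilon'_1$, and hence $r$ and $r'$, are at least $\sqrt{(\log 2)/n}$. □

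*Proof of Corollary 6.2.* The profiles are bounded, so $\varepsilon_k\le C\min(1,k\varepsilon_1)\le C(k\varepsilon_1)^{1/4}$, and likewise for $\varepsilon'_k$. We apply Theorem 6.1(ii) three times.

For (i), take $\alpha=\beta=1/4$. Then $\Delta_n\le C\varepsilon_1^{1/4}\{(\varepsilon'_1)^{1/4}+e_p\}\to0$.

For (ii), take $\alpha=\beta=1/2$, with $r$ and $r'$ of order $n^{-\gamma}\sqrt{\log n}$ and $n^{-\gamma'}\sqrt{\log n}$. By (6), $\Delta_n=O(n^{-\gamma-\gamma'}\log^2n)$.

For (iii), take exponent $1/2$ on the side with the parametric rate and $1/4$ on the other side. Then $\Delta_n\le Cr(r'+e_p)=o(n^{-1/2})$.

The limit laws follow from the central limit theorem. The variance estimator is consistent by (13) and the boundedness of $\hat\phi$. □

*Proof of Theorem 6.3.* Let $P_0\in\mathcal P(\varepsilon,\varepsilon')$ have event and censoring hazard rates equal to one. We change the hazards only for treated subjects and only on $[0,1]$.

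Lowering the event rate to $1-n^{-1/2}/2$ stays in the class and changes $\theta$ by order $n^{-1/2}$. The Kullback–Leibler divergence between the two sample distributions is bounded by an absolute constant. Le Cam's two-point method gives the term $n^{-1/2}$. It remains to obtain the other term.

*Choice of frequencies.* Replace $\varepsilon_k$ and $\varepsilon'_k$ by their minima with one. For general profiles, let $I\subset\mathbb K$ consist of one point at which $R_{\max}$ is attained. For power profiles, let $I=\{k\in\mathbb K:k\le k_*\}$. Put

$$E=\sum_{k\in I}\frac{\varepsilon_k\varepsilon'_k}k,\qquad u_m=\sum_{k\in I}\varepsilon_k\min(1,m/k),\qquad u'_m=\sum_{k\in I}\varepsilon'_k\min(1,m/k).$$

By (6), it suffices to prove a lower bound of order $E$. There is a constant $C_0$ such that, for all $m\in\mathbb K$,

$$u_m\le C_0\varepsilon_m,\qquad u'_m\le C_0\varepsilon'_m,\qquad\sum_{k\in I}(\varepsilon_k+\varepsilon'_k)\le C_0,\qquad\sum_{k}\frac{u_ku'_k}k\le C_0E.\tag{14}$$

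For a single frequency $k_0$, these hold with $C_0=3$, by the profile property and $\sum_k\min(1,k/k_0)^2/k\le3/k_0$. For power profiles, the first three are geometric sums, and the fourth follows from the first two and (6). In that case $C_0$ depends on $\alpha$ and $\beta$.

For a constant $0<\eta\le1/(4C_0)$, define

$$f(t)=\eta\sum_{k\in I}\varepsilon_k\frac{\sin2\pi kt}{2\pi k},\qquad g(t)=\eta\sum_{k\in I}\varepsilon'_k\frac{\cos2\pi kt-1}{2\pi k},\qquad z=f+g.$$

These functions vanish at $0$ and $1$, and $|f'|+|g'|\le\eta C_0\le1/4$. Also $\nu_m(f)\le\eta u_m$ and $\nu_m(g)\le\eta u'_m$. By orthogonality, $\int_0^1g\,\mathrm df=\eta^2E/(4\pi)$.

*Two laws that average to the reference law.* For $\sigma=\pm1$, consider the hazard rates

$$\lambda_1^\sigma=1+\frac{\sigma f'}{1-\sigma z},\qquad\lambda_0^\sigma=1+\frac{\sigma g'}{1-\sigma z},$$

which lie in $[2/3,4/3]$. They give $y^\sigma(t)=e^{-2t}\{1-\sigma z(t)\}$, so $y^\sigma(1)=e^{-2}$. The subdensities of an observed event and of an observed censoring are

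$$e^{-2t}(1-\sigma z+\sigma f')\qquad\text{and}\qquad e^{-2t}(1-\sigma z+\sigma g').$$

Both are affine in $\sigma$. The average of the two laws of $(\tilde T,\tilde D)$ is therefore exactly its law under $P_0$. By Lemma A.1(ii) and (14), $\nu_m(\Lambda_1^\sigma-\iota)\le2\eta u_m\le\varepsilon_m$, and similarly $\nu_m(\Lambda_0^\sigma-\iota)\le\varepsilon'_m$.

*Both laws increase the risk.* Since $f(0)=f(1)$, we have $\int_0^1\mathrm df/(1-\sigma f)=0$. Subtracting $\sigma$ times this integral gives

$$\Lambda_1^\sigma(1)-1=\int_0^1gH\,\mathrm df,\qquad H=\frac1{(1-\sigma z)(1-\sigma f)}.$$

Here $H(1)=1$ and $\mathrm{TV}(H)\le5\eta C_0$. Apply Lemma 3.1 to $g$ and $\int_0^\cdot(H-1)\,\mathrm df$. With Lemma A.1(ii) and (14), this yields

$$\Big|\int_0^1g(H-1)\,\mathrm df\Big|\le5\eta^3C_0^2E.$$

Choose $\eta$ so small that $5\eta C_0^2\le1/(8\pi)$. Then $\eta^2E/(8\pi)\le\Lambda_1^\sigma(1)-1\le1/3$ for both signs. Thus the risk $1-e^{-\Lambda_1^\sigma(1)}$ exceeds its value under $P_0$ by at least $\delta=e^{-4/3}\eta^2E/(8\pi)$.

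*Mixing.* Divide the range of $W$ into $J$ equal cells, and assign independent uniform signs to them. Give the treated subjects in each cell the hazards with that sign. Every resulting distribution lies in $\mathcal P(\varepsilon,\varepsilon')$ and has $\theta\ge\theta(P_0)+\delta$.

Given covariates that fall in distinct cells, the mixture law of the sample equals its law under $P_0$. The two laws are therefore within total variation distance $(3n)^2/J$. For any estimator, the risk under $P_0$ and the average risk under the mixture sum to at least $\delta\{1-(3n)^2/J\}$. Letting $J\to\infty$ gives the lower bound $\delta/2$. □

*Proof of Proposition 7.1.* The learners are continuous, so $\rho(t)=e^{-1}\{1-e^{D_1(t)-D_1(1)}\}$ for treated subjects. By (12), the bias of the one-step estimator is $-e^{-1}b(D_1,D_0)$, where

$$b(D_1,D_0)=\int_0^1(e^{D_0(t)}-1)\,e^{D_1(t)-D_1(1)}D_1(\mathrm dt).$$

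Note that $\int_0^1\chi\,\mathrm d\zeta=1/(2\omega)$ and $\mathrm{TV}(\zeta)\le1$.

(i) We have $b(\xi,\xi)=O(r^2)=o(n^{-1/2})$, which with (13) gives efficiency. On the other hand, $b(\zeta,\chi)=1/(2\omega)+O(\omega^{-2})$.

The state learner compares the fitted state occupation probabilities $\hat y=e^{-\hat\Lambda_0-\hat\Lambda_1}$ and $\int_0^t\hat y\,\mathrm d\hat\Lambda_j$. For the errors $(\zeta,\chi)$, these are uniformly within $O(1/\omega)$ of the truth. Indeed, $\hat y(t)=e^{-2t}+O(1/\omega)$, and $\int_0^te^{-2s}D_j(\mathrm ds)=O(1/\omega)$ by integration by parts. For each of the other three pairs, $D_0(t)+D_1(t)\ge rt-2/\omega$, so the squared $L^2$ error of $\hat y$ is at least of order $r^2$.

For a library of fixed size, Corollary 5.2 of Munch and Gerds [2023] bounds the expected squared $L^2$ error of the selected state occupation probabilities by a constant times the smallest such error, plus $O(1/n)$. By Markov's inequality, the probability of selecting one of the other three pairs is $O(\omega^{-2}r^{-2})\to0$.

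For the scale learner, $\varepsilon_k$ and $\varepsilon'_k$ are at most $Cr$. Theorem 6.1(ii) with $\alpha=\beta=1/4$ gives $\Delta_n=O(n^{-2/3})$.

(ii) Since $1/\omega=o(r)$, we have $b(\xi,\xi+\chi)\sim r^2/2$. Furthermore,

$$b(\zeta,\xi+\chi)=\int_0^1e^{\xi+\zeta}(e^\chi-1)\,\mathrm d\zeta+\int_0^1(e^\xi-1)\,\mathrm d(e^\zeta-1)=\frac1{2\omega}+O(r/\omega).$$

Here the first integrand equals $\chi+O(r/\omega)$, and the second integral is bounded by integration by parts. Both values of $b$ are positive and of order $n^{-2/5}$.

The oracle profiles satisfy $\varepsilon_k\le C\min(r,k/\omega)$ and $\varepsilon'_k\le C(r+k/\omega)$. Hence $R_{\max}\le Cr/\omega$, and Theorem 6.1(i) gives $\Delta_n=O(n^{-3/5}\log^3n)$. □
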